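# Near-Optimal Sample Complexity of Natural Policy Gradient for Latent MDPs and Online Combinatorial Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhou, He, Tian, Wu and Du analyzed log-linear natural policy gradient (NPG) for latent Markov Decision Processes (LMDPs). Their bound needs $\tilde O(\varepsilon^{-6})$ episodes to come within $\varepsilon$ of an approximation floor. We show that a randomized batch size reduces this to $\tilde O(H^2\bar\kappa d/\varepsilon^2)$. Here $H$ is the horizon, $d$ is the feature dimension, and $\bar\kappa$ measures how well the sampler covers the optimal policy. Unlike earlier $\varepsilon^{-2}$ bounds for NPG with function approximation, ours needs neither an eigenvalue lower bound nor concentrability of the iterates. A lower bound against all algorithms shows that the joint dependence on $\bar\kappa$, $d$ and $\varepsilon$ is optimal up to logarithms. We also remove the variance of the latent instance from the floor, and prove a last-iterate $O(1/T)$ rate for unmodified on-policy NPG. For the Best Choice Problem, we obtain an exponential separation between the episodes needed with and without a curriculum sampler.

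## 1 Introduction

Reinforcement learning is often applied to online combinatorial optimization (CO) by training on small instances first. Zhou et al. (2023) explained this practice by modeling a distribution of instances as an LMDP. Their main theorem, which extends Agarwal et al. (2021), states that NPG with a tuned step size satisfies

$$\mathbb E\Big[\min_{t\le T}V^\star-V^t\Big]\le O(T^{-1/2})+\sqrt{H\epsilon_{\rm bias}}+\sqrt{H\kappa\,\epsilon_{\rm stat}}.\tag{1}$$

A curriculum supplies a sampler with a small relative condition number $\kappa$.

The bound has two weaknesses. First, $\epsilon_{\rm stat}$ is the regression error of one batch, and each of the $T\asymp\varepsilon^{-2}$ iterations needs a new batch. The total is $\varepsilon^{-6}$ episodes with their regression bound, or $d\varepsilon^{-4}$ with a fast one. Second, $\epsilon_{\rm bias}$ includes the variance caused by the hidden instance. On the classical Best Choice Problem, this makes (1) vacuous for every feature map once $H\ge33$ (Theorem 6).

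**Main contributions.**

- **Training at the cost of one batch.** With $O(n\log n)$ episodes in total, our algorithm attains, up to a logarithmic factor, the statistical error of one regression on $n$ samples (Theorem 3). This gives $\tilde O(d\varepsilon^{-2})$ episodes, or $\tilde O(\varepsilon^{-4})$ independently of $d$. For a fixed sampler and two actions, our coverage constant is at most the $\kappa$ in (1).
- **Optimality.** Every algorithm needs $\tilde\Omega(\bar\kappa d/\varepsilon^2)$ episodes in the worst case. The dimension-free exponent $4$ is also optimal (Theorem 5).
- **A faster rate for the original algorithm.** On-policy NPG converges in the last iterate at rate $1/T$, with the original $\kappa$ and any action set (Theorem 4).
- **A floor that can vanish.** Our upper bounds replace $\epsilon_{\rm bias}$ by a smaller quantity. It is zero for the Best Choice Problem with one-hot features (Theorem 6).

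## 2 Related Works

**Convergence rate for policy gradient methods.** The table gives the dependence on $\varepsilon$ above each result's approximation floor.

| Result | Samples | Conditioning assumptions |
|---|---|---|
| Agarwal et al. (2021); Zhou et al. (2023) | $\varepsilon^{-6}$, dimension-free | relative condition number |
| Liu et al. (2020) | $\varepsilon^{-3}$ | Fisher non-degeneracy |
| Fatkhullin et al. (2023); Mondal and Aggarwal (2024) | $\varepsilon^{-2}$ | Fisher non-degeneracy |
| Yuan et al. (2023) | $\varepsilon^{-2}$ | density ratio bound, concentrability of all iterates, eigenvalue bound |
| Theorem 3 | $d\varepsilon^{-2}$, or $\varepsilon^{-4}$ dimension-free | relative condition number $\bar\kappa$ |

Fisher non-degeneracy requires the Fisher matrix $F(\theta)$ to be uniformly positive definite. No log-linear class on finite spaces satisfies it, because $x^\top F(cx)x\to0$ as $c\to\infty$.

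Cesani et al. (2026) work under gradient domination, which they instantiate through Fisher non-degeneracy. Barua and Khodadadian (2026) prove near-minimax rates for tabular NPG with a generative model. Labbi et al. (2026) obtain a $1/\varepsilon$ rate for tabular entropy-regularized actor-critic.

**Learning with a sampler.** Backward induction (Bagnell et al., 2003) needs only $H$ supervised learning problems. However, it fits a separate policy and requires separate coverage at each step, whereas curricula for online CO share one parameter across steps. Li (2026) proves exponential lower bounds for learning with resets when only policy realizability is assumed.

**Bias reduction.** Lan (2023) and Mondal and Aggarwal (2024) use the fact that only the bias of a policy update matters at first order. Our estimator is the randomized multilevel estimator of Blanchet and Glynn (2015), which Asi et al. (2021) applied to minimizers of strongly convex functions. Ganesh and Aggarwal (2026) and Naskar and Aggarwal (2026) use multilevel estimators within NPG for concave objectives and for average-reward actor-critic.

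We debias the constrained least-squares solution itself. We then control both its bias and its variance in a seminorm attached to the optimal policy. This second step is what removes the eigenvalue assumptions.

## 3 Motivating Online CO Problems

In the **Best Choice Problem** (BCP), $H$ numbers arrive one at a time. The state is $(i,x_i)$, where $x_i$ indicates that number $i$ is the best so far. The agent may accept once, and earns $1$ if it accepts the overall maximum.

As in Zhou et al., the $x_i$ are independent with means $P_i$, and the latent instance is $(x_1,\dots,x_H)$. The classical case is $P_i=1/i$. For an integer $q$, the *$q$-threshold policy* rejects $q$ numbers and then accepts the first one with $x_i=1$.

Their other examples are decision versions of Online Knapsack and AdWords. All three problems have total reward at most $1$. BCP and Online Knapsack have two actions.

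## 4 Problem Setup

### 4.1 Latent Markov Decision Process

An LMDP consists of MDPs $\mathcal M_m$ with weights $w_m$. They share a finite state set, a finite action set $\mathcal A$ with $|\mathcal A|\ge2$, and a horizon $H$. Each episode runs in a hidden $\mathcal M_m$ with $m\sim w$. Rewards are nonnegative and total at most $R$ per episode.

Write $V^\pi$ for the expected total reward. Let $\pi^\star$ be an optimal history-independent policy, with value $V^\star$. Given features $\phi(s,a)\in\mathbb R^d$ of norm at most $B$, let

$$\pi_\theta(a|s)\propto e^{\theta^\top\phi(s,a)},\qquad \psi_\theta(s,a):=\nabla_\theta\ln\pi_\theta(a|s)=\phi(s,a)-\mathbb E_{a'\sim\pi_\theta(\cdot|s)}\phi(s,a').$$

### 4.2 Algorithm components

Let $\mu^\pi$ be the law of $z=(m,h,s_h,a_h)$ under $\pi$, with $h$ uniform on $\{0,\dots,H-1\}$. Let $\tilde\mu^\pi$ be the same law with $a_h$ replaced by a uniform action. Put $\mu^\star=\mu^{\pi^\star}$.

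Let $A^\theta(z)$ be the advantage of $(s_h,a_h)$ for $\pi_\theta$ in $\mathcal M_m$, with $H-h$ steps remaining. Define

$$L(g;\theta,\mu)=H\,\mathbb E_\mu(A^\theta-g^\top\psi_\theta)^2,\qquad \Sigma^\theta_\mu=H\,\mathbb E_\mu\psi_\theta\psi_\theta^\top,\qquad \Phi(\theta)=H\,\mathbb E_{\mu^\star}\ln\frac{\pi^\star(a|s)}{\pi_\theta(a|s)}.$$

Then $\Phi\ge0$ and $\Phi(0)\le H\ln|\mathcal A|$. Write $\|x\|_\Sigma^2=x^\top\Sigma x$.

Our analysis uses one more seminorm:

$$o_x(s):=\tfrac12\max_{a,a'}x^\top\big(\phi(s,a)-\phi(s,a')\big),\qquad \|x\|_\star^2:=H\,\mathbb E_{\mu^\star}\,o_x(s)^2.$$

Considering the two extreme actions shows that, for every $\theta$,

$$|x^\top\psi_\theta(s,a)|\le2o_x(s),\qquad \sum_{a}(x^\top\psi_\theta(s,a))^2\ge2o_x(s)^2.\tag{2}$$

Regression is over a compact convex set $\mathcal G\ni0$ with $o_g(s)\le W$ for all $g\in\mathcal G$ and all $s$. Zhou et al. use the ball of radius $G$, for which we take $W=BG$. Put $D=R+W$.

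## 5 Learning Procedure

**Sampling.** We use the routine of Zhou et al., which costs one episode. It generates $z\sim\mu$ and tosses a fair coin.

- On heads, it plays $a_h$ and then follows $\pi_\theta$. It sets $\hat A$ to twice the reward collected from step $h$ on.
- On tails, it follows $\pi_\theta$ from $s_h$. It sets $\hat A$ to minus twice that reward.

The learner receives $(s_h,a_h,\hat A)$. We have $|\hat A|\le2R$ and $\mathbb E[\hat A\mid z]=A^\theta(z)$.

Iteration $t$ samples from a distribution $\mu_t$ in one of two modes.

- *Uniform probing:* $\mu_t=\tilde\mu^{\rho_t}$, where the sampler $\rho_t$ may depend on the past. It can be a fixed curriculum policy or the current policy.
- *On-policy:* $\mu_t=\mu^{\pi_{\theta_t}}$.

Let $\hat g_k$ be the minimum-norm minimizer over $\mathcal G$ of $\sum(\hat A-g^\top\psi_{\theta_t})^2$, summed over the first $k$ samples of the iteration.

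**Algorithm 1 (Multilevel NPG).** The inputs are $\theta_0$, $\eta$, $T$ and $n=2^J$ with $J\ge1$. For $t=0,\dots,T-1$:

1. Independently draw $j\in\{1,\dots,J\}$ with probability $2^{-j}$, or $j=0$ with the remaining probability $2^{-J}$.
2. Collect $2^j$ independent samples by uniform probing.
3. Set $g_t=\hat g_1+2^j(\hat g_{2^j}-\hat g_{2^{j-1}})$ if $j\ge1$, and $g_t=\hat g_1$ otherwise.
4. Set $\theta_{t+1}=\theta_t+\eta g_t$.

An iteration costs $J+2^{-J}\le J+1$ episodes in expectation.

## 6 Performance Analysis

### 6.1 Natural Policy Gradient for Latent MDP

Abbreviate $V^t=V^{\pi_{\theta_t}}$, $L_t=L(\cdot\,;\theta_t,\mu_t)$ and $\Sigma_t=\Sigma^{\theta_t}_{\mu_t}$. Let $g_t^\star$ minimize $L_t$ over $\mathcal G$. Let $\mathbb E_t$ condition on everything before the draws of iteration $t$.

**Definition 1.** Let $\kappa_t$ and $\bar\kappa_t$ be the least constants such that, for all $x$,

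$$\|x\|^2_{\Sigma^{\theta_t}_{\mu^\star}}\le\kappa_t\|x\|_{\Sigma_t}^2,\qquad\|x\|_\star^2\le\bar\kappa_t\|x\|_{\Sigma_t}^2.$$

Let $\beta_t=H\,\mathbb E_{\mu^\star}\big(\mathbb E_{\mu^\star}[A^{\theta_t}\mid s,a]-g_t^{\star\top}\psi_{\theta_t}\big)^2$. With maxima over $t<T$, define the following.

- (Relative condition numbers) $\kappa=\max_t\mathbb E\kappa_t$ and $\bar\kappa=\max_t\mathbb E\bar\kappa_t$.
- (Transfer error) $\epsilon_{\rm bias}=\max_t\mathbb E L(g_t^\star;\theta_t,\mu^\star)$.
- (Observable transfer error) $\epsilon_{\rm obs}=\max_t\mathbb E\beta_t$.
- (Regression rate) $\epsilon_{\rm stat}(\cdot)$ is any deterministic function with $\mathbb E_t[L_t(\hat g_k)-L_t(g_t^\star)]\le\epsilon_{\rm stat}(k)$ for all $t,k$, with $k\epsilon_{\rm stat}(k)$ nondecreasing, and with $\epsilon_{\rm stat}(1)\ge HR^2$.

The quantities $\kappa$ and $\epsilon_{\rm bias}$ are those in (1). As there, all quantities refer to the iterates of the algorithm being run.

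By Lemma 8, $\epsilon_{\rm stat}(k)=16HD^2d/k$ is always valid. When $\mathcal G$ is a ball, $16HD^2/\sqrt k$ is valid too.

**Proposition 2.** We always have $\epsilon_{\rm obs}\le\epsilon_{\rm bias}$ and $\kappa\le4\bar\kappa$. For a fixed sampler, let $\kappa(\theta)$ be the value of $\kappa_t$ when $\theta_t=\theta$. Then

$$\bar\kappa\le|\mathcal A|\sup_\theta\kappa(\theta).$$

If $|\mathcal A|=2$, then $\bar\kappa\le\kappa(0)$, which is at most the $\kappa$ of any run started at $\theta_0=0$.

The next two theorems are proved in Appendix A.

**Theorem 3 (Main theorem).** Algorithm 1 satisfies

$$\frac1T\sum_{t<T}\mathbb E[V^\star-V^t]\le\frac{\Phi(\theta_0)}{\eta T}+5\eta\bar\kappa(J+1)\,n\epsilon_{\rm stat}(n)+2\sqrt{H\bar\kappa\,\epsilon_{\rm stat}(n)}+\sqrt{H\epsilon_{\rm obs}}.$$

In particular, suppose $\bar\kappa\le K$, and take $\theta_0=0$, $T=n$ and $\eta=\frac1n\sqrt{\frac{H\ln|\mathcal A|}{5K(J+1)\epsilon_{\rm stat}(n)}}$. The run uses at most $n(J+1)$ episodes in expectation, and

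$$\frac1T\sum_{t<T}\mathbb E[V^\star-V^t]\le\sqrt{H\epsilon_{\rm obs}}+7\sqrt{(J+1)\ln|\mathcal A|\cdot HK\epsilon_{\rm stat}(n)}.$$

**Remark 1.** ① The left side is the expected gap of a uniformly chosen iterate, so it also bounds that of the best iterate.

② A gap of $\sqrt{H\epsilon_{\rm obs}}+\varepsilon$ costs

$$\tilde O\!\left(H^2D^2Kd/\varepsilon^2\right)$$

episodes. For a ball, $\tilde O(H^4D^4K^2/\varepsilon^4)$ episodes also suffice.

③ The update $g_t$ can have Euclidean norm of order $nG$. The bounded-update argument behind (1) therefore does not apply, and Lemma 10 replaces it.

The next theorem requires no change to the algorithm of Zhou et al. or to their $\kappa$.

**Theorem 4 (On-policy NPG).** In the on-policy mode, let $\theta_{t+1}=\theta_t+\eta g_t$ with $\eta=1/(2R+4HW)$. Suppose $g_t\in\mathcal G$ and $\mathbb E[L_t(g_t)-L_t(g_t^\star)]\le\epsilon_{\rm stat}$ for all $t<T$. Then, for any $\theta_0$,

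$$\mathbb E[V^\star-V^T]\le\sqrt{H\epsilon_{\rm obs}}+\sqrt{H\kappa\,\epsilon_{\rm stat}}+\max\Big\{\frac{2H\kappa}{\eta T},\ \frac{\eta\,\epsilon_{\rm stat}}2\Big\}.$$

**Remark 2.** With Lemma 8, this gives $O(d\varepsilon^{-3})$ episodes for fixed $H,D,\kappa$, even when the Fisher matrix is singular. The optimization term contains $\kappa$ but not $\Phi(\theta_0)$, which can be large after a warm start.

### 6.2 A matching lower bound

The learner below may play arbitrary adaptive policies and observe whole trajectories. The proof is in Appendix B.

**Theorem 5.** Let $K\ge300$, $H=\lceil4\ln K\rceil$, $0<\varepsilon\le1/200$, and $d=4rH$ for an integer $r\ge3$. There is a family of LMDPs with three actions, $R=B=1$, common features and a common fixed sampler, such that:

1. Along every parameter sequence, $\bar\kappa\le3K/2$ and $\epsilon_{\rm obs}=0$. This holds for $\mathcal G=[-1,1]^d$, and also for the unit ball if $d\le(8\varepsilon)^{-2}$.
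2. Any algorithm whose output has expected gap at most $\varepsilon$ on every member uses, on some member, an expected number of episodes at least
$$\Omega\!\left(\frac{Kd}{\varepsilon^2\ln^2K}\right).$$

On this family, Theorem 3 gives $\tilde O(Kd/\varepsilon^2)$, so the two bounds agree up to logarithms. Fixing $K$ and taking $d\asymp\varepsilon^{-2}$ gives $\Omega(\varepsilon^{-4})$ for the unit ball.

### 6.3 Curriculum learning for BCP

Zhou et al. compare the values of $\kappa$ for a threshold sampler and for the uniformly random sampler. We compare the numbers of episodes. As in their result, the optimal policy is a $p$-threshold policy, and the curriculum is assumed to supply a $q$-threshold policy.

For parts 2 and 3, take $\mathcal G=[-1,1]^{2H}$ and $\theta_0=0$. Let $\phi(s,\text{accept})=-\phi(s,\text{reject})=e_s/2$, with zero features at the terminal state. The proof is in Appendix C.

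**Theorem 6.**

1. In classical BCP with $H\ge9$ and $\theta_0=0$, every feature map has $\sqrt{H\epsilon_{\rm bias}}\ge\sqrt{(H-1)/32}$.
2. Suppose $K=\prod_{j=q+1}^p(1-P_j)^{-1}$ is finite, where an empty product is $1$. With the $q$-threshold sampler, $\epsilon_{\rm obs}=0$, and Algorithm 1 reaches expected gap $\varepsilon$ in $\tilde O(H^3K/\varepsilon^2)$ episodes. In classical BCP, $K=\max\{1,p/q\}\le H$ for every $q\ge1$.
3. In classical BCP with the uniformly random sampler, a run of Algorithm 1 using $\bar n$ episodes in expectation has $\mathbb E\max_tV^t\le(\log_2\bar n+4)/H$. Thus expected value $1/4$ requires $\bar n\ge2^{H/4-4}$, although $V^\star\ge1/e$.

## 7 Conclusion

When the sampler covers the optimal policy, log-linear NPG can be run for nearly the cost of one regression. The resulting dependence on coverage, dimension and accuracy is optimal up to logarithms.

Our lower bound does not settle the factor $H^2$, the power of $\bar\kappa$ in the dimension-free bound, or the on-policy exponent $3$. With more than two actions, we also do not know whether Theorem 3 holds with $\kappa$ in place of $\bar\kappa$.

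## Appendix A. Proofs of the Upper Bounds and Entropy Regularization

Write $\Delta_t=V^\star-V^t$, $\Phi_t=\Phi(\theta_t)$, $u_t=H\,\mathbb E_{\mu^\star}\psi_{\theta_t}$ and $\Lambda=n\epsilon_{\rm stat}(n)$. The lemmas are in Appendix D. We assume the relevant condition number is finite, since otherwise there is nothing to prove.

### A.1 Proof of Theorem 3

Lemmas 9 and 10 give

$$u_t^\top(g_t^\star-\mathbb E_tg_t)\le2\sqrt{H\bar\kappa_t}\,\|g_t^\star-\mathbb E_tg_t\|_{\Sigma_t}\le2\sqrt{H\bar\kappa_t\epsilon_{\rm stat}(n)}.$$

The quantities $u_t$, $g_t^\star$ and $\bar\kappa_t$ are fixed under $\mathbb E_t$. Jensen's inequality and the second-moment bound of Lemma 9 therefore give

$$\mathbb E[u_t^\top(g_t^\star-g_t)]\le2\sqrt{H\bar\kappa\,\epsilon_{\rm stat}(n)},\qquad\mathbb E\|g_t\|_\star^2\le M:=10\bar\kappa(J+1)\Lambda.\tag{3}$$

Lemma 10 with $v=\eta g_t$ yields

$$\Delta_t\le\frac{\Phi_t-\Phi_{t+1}}\eta+\frac\eta2\|g_t\|_\star^2+u_t^\top(g_t^\star-g_t)+\sqrt{H\beta_t}.$$

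Take expectations, apply (3), and average over $t$. Since $\Phi_T\ge0$, the first claim follows.

With the stated parameters, the first two terms of that claim sum to at most $2\sqrt{5(J+1)\ln|\mathcal A|\,HK\epsilon_{\rm stat}(n)}$. The second claim follows from $(J+1)\ln|\mathcal A|\ge1$ and $2\sqrt5+2<7$. ∎

### A.2 Proof of Theorem 4

*Ascent.* Fix $g\in\mathcal G$. Let $f(\tau)$ be the value of $\pi_{\theta_t+\tau g}$, and let $p_\tau$ be the joint law of the instance and the trajectory under this policy. We have

$$p_\tau''=p_\tau\big[((\ln p_\tau)')^2+(\ln p_\tau)''\big],\qquad(\ln p_\tau)''=-\sum_h\operatorname{Var}_{a\sim\pi_{\theta_t+\tau g}(\cdot|s_h)}g^\top\phi(s_h,a).$$

Returns lie in $[0,R]$, and a variance is at most the second moment about any point. Hence

$$f''(\tau)\ge-R\,\mathbb E_{p_\tau}\sum_h(g^\top\psi_{\theta_t}(s_h,a_h))^2.$$

Each action probability grows by a factor of at most $e^{2\tau W}$. So $p_\tau\le e^{2\tau WH}p_0\le2p_0$ for $0\le\tau\le\eta$, and $f''(\tau)\ge-2R\|g\|_{\Sigma_t}^2$ on this interval.

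The policy gradient theorem gives $L_t(0)-L_t(g)=2f'(0)-\|g\|_{\Sigma_t}^2$. Using Taylor's theorem, $\eta R\le1/2$ and Lemma 8(a), we obtain

$$V^{t+1}-V^t\ge\frac\eta2\big(L_t(0)-L_t(g_t)\big)\ge\frac\eta2\Big(\|g_t^\star\|_{\Sigma_t}^2-\big[L_t(g_t)-L_t(g_t^\star)\big]\Big).\tag{4}$$

*Recursion.* Lemma 10 and Cauchy–Schwarz give

$$\mathbb E\Delta_t\le\sqrt{H\epsilon_{\rm obs}}+\sqrt{H\kappa\,\mathbb E\|g_t^\star\|_{\Sigma_t}^2}.$$

Set $y_t=\mathbb E\Delta_t-\sqrt{H\epsilon_{\rm obs}}-\sqrt{H\kappa\epsilon_{\rm stat}}$ and $c=\eta/(2H\kappa)$.

- If $y_t>0$, then $H\kappa\,\mathbb E\|g_t^\star\|_{\Sigma_t}^2\ge y_t^2+H\kappa\epsilon_{\rm stat}$. By (4), $y_{t+1}\le y_t-cy_t^2$.
- If $y_t\le0$, then (4) gives $y_{t+1}\le\eta\epsilon_{\rm stat}/2$.

So if some $y_t$ with $t\le T$ is nonpositive, induction gives $y_T\le\eta\epsilon_{\rm stat}/2$. Otherwise $1/y_{t+1}\ge1/y_t+c$ for all $t<T$, and $y_T\le1/(cT)$. ∎

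### A.3 Entropy regularization

For $\lambda>0$, let $V^{\pi,\lambda}$ be the value for the rewards $r_m(s,a)-\lambda\ln\pi(a|s)$. In this subsection, $\pi^\star$ maximizes this value.

In the sampling routine and in Definition 1, let $A^\theta$ be the ordinary advantage for the rewards $r_m(s,a)+\lambda\mathcal H(\pi_\theta(\cdot|s))$, where $\mathcal H$ is entropy. Replace $R$ by $R+\lambda H\ln|\mathcal A|$.

**Theorem 7.** Run Algorithm 1 from $\theta_0=0$ with the update $\theta_{t+1}=\theta_t+\frac{g_t-\lambda\theta_t}{\lambda(t+1)}$. Then

$$\frac1T\sum_{t<T}\mathbb E[V^{\star,\lambda}-V^{t,\lambda}]\le\frac{20\bar\kappa(J+1)\Lambda(1+\ln T)}{\lambda T}+2\sqrt{H\bar\kappa\,\epsilon_{\rm stat}(n)}+\sqrt{H\epsilon_{\rm obs}}.$$

We may take $\Lambda=16HD^2d$ for every $n$, and the expected cost is logarithmic in $n$. Accuracy $\varepsilon$ above the floor therefore costs $\tilde O(HD^2\bar\kappa d/(\lambda\varepsilon))$ episodes in expectation.

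*Proof.* Since $\ln\pi_\theta(a|s)+\mathcal H(\pi_\theta(\cdot|s))=\theta^\top\psi_\theta(s,a)$, the regularized advantage equals $A^\theta-\lambda\theta^\top\psi_\theta$. Cayci et al. (2024) use the same splitting. The regularized performance difference lemma (Zhou et al., Appendix D) then reads

$$V^{\star,\lambda}-V^{t,\lambda}=H\,\mathbb E_{\mu^\star}A^{\theta_t}-\lambda u_t^\top\theta_t-\lambda\Phi_t.$$

By Lemma 10, the right side is at most

$$\lambda t\Phi_t-\lambda(t+1)\Phi_{t+1}+\frac{\|g_t-\lambda\theta_t\|_\star^2}{2\lambda(t+1)}+u_t^\top(g_t^\star-g_t)+\sqrt{H\beta_t}.$$

For $t\ge1$, the vector $\lambda\theta_t$ is the average of $g_0,\dots,g_{t-1}$. So (3) gives $\mathbb E\|g_t-\lambda\theta_t\|_\star^2\le4M$ for all $t$. Take expectations and telescope. ∎

## Appendix B. Proof of the Lower Bound

**Construction.** We use a contextual version of the standard combination lock, with occasional starts inside the lock. Put $\delta=8\varepsilon$. Instances are indexed by $\sigma\in\{\pm1\}^{H\times2r}$.

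An episode starts at each level $\ell\in\{2,\dots,H\}$ with probability $1/K$, and at level $1$ otherwise. At each level, a fresh uniform context $i\in[2r]$ appears. Actions $\pm1$ advance one level, or end the episode at level $H$. Action $0$ ends the episode at once.

A nonterminal state records the episode so far. Ended episodes stay in a terminal state with zero features and zero reward.

An episode *succeeds* if its action equals $\sigma_{\ell,i}$ at every level it visits. Only the ending action is rewarded. There are three latent MDPs, with weights $\frac12$, $\delta$ and $\frac12-\delta$. They pay $1$ always, only on success, and never, respectively. The gap of a policy is therefore $\delta$ times its failure probability.

At level $\ell$ and context $i$, set $\phi(s,\pm1)=e_{\ell,i,\pm1}$ and $\phi(s,0)=0$. The dimension is $4rH$. The sampler always plays $0$.

**Part 1.** Apart from the terminal state, the sampler and $\pi^\star$ visit only states at which no mistake has been made. The index $m$ is independent of the states and actions. So at such a state, the averaged Q-function of $\pi_\theta$ is

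$$\tfrac12+\delta c_\ell\,\mathbf 1\{a=\sigma_{\ell,i}\},$$

where $c_\ell$ is the probability that $\pi_\theta$ plays all later levels correctly.

This equals $\frac12+g^\top\phi(s,a)$ for a vector with $\|g\|_\infty\le\delta$. That vector lies in $\mathcal G$ in both stated cases, and the averaged advantage is $g^\top\psi_\theta$.

The sampler visits each level with probability at least $1/K$, and $\pi^\star$ does so with probability at most $1$. Thus (2) gives $\bar\kappa_t\le3K/2$. Lemma 11 gives $\beta_t=0$.

**Part 2.** Suppose the learner uses at most $\bar n$ episodes in expectation on every instance. Put

$$\alpha=H/K\le1/12,\qquad n=\lceil\max\{8\bar n,\,4r/\alpha\}\rceil,\qquad N=2n.$$

Stop the learner after $n$ episodes, taking an arbitrary output if it has not finished. If it finishes early, pad with arbitrary episodes. Then play its output for $n$ further episodes.

Draw $\sigma$ uniformly, and call the resulting joint law $\mathbb P$. Let $S$ count the successes in all $N$ episodes, and let $E=\{S\ge3\alpha N\}$.

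*The event $E$ is likely under $\mathbb P$.* The original output succeeds with probability at least $7/8$. By Markov's inequality, truncation loses at most $1/8$. The last $n$ episodes thus contain at most $n/4$ failures in expectation. Since $3\alpha N\le n/2$, Markov's inequality gives $\mathbb P(E)\ge1/2$.

*The event $E$ is unlikely without feedback.* Let $\mathbb P_0$ be the law of the same experiment with all ending rewards replaced by fair coins. Under $\mathbb P_0$, the vector $\sigma$ is independent of the transcript.

Write $S\le S_1+S_2$, where $S_1$ counts successes that start at level $1$, and $S_2$ counts episodes that start elsewhere. Since $\alpha N\ge8r$, the Chernoff bound gives

$$\mathbb P_0(S_2\ge2\alpha N)\le e^{-\alpha N/3}\le4^{-r}.$$

To bound $S_1$, draw the contexts of all levels of all episodes in advance. Choose $r$ episode indices independently and uniformly. Let $U$ be the number of distinct (level, context) pairs in these episodes. If all of them start at level $1$ and succeed, the transcript prescribes $U$ entries of $\sigma$. Hence

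$$\mathbb E_0(S_1/N)^r\le\mathbb E\,2^{-U}.$$

Reveal the chosen indices and their contexts one index at a time. An index repeats an earlier one with probability at most $r/N$. Otherwise, each level independently adds a new pair with probability at least $1/2$. Therefore

$$\mathbb E\,2^{-U}\le\big(r/N+(3/4)^H\big)^r\le(r/N+1/K)^r.$$

Markov's inequality gives $\mathbb P_0(S_1\ge\alpha N)\le(1/8+1/H)^r\le4^{-r}$. Thus $\mathbb P_0(E)\le2\cdot4^{-r}$.

*Change of measure.* Stop the experiment after its $\lceil3\alpha N\rceil$-th success, or after $N$ episodes if that comes first. Given $\sigma$, this is a stopping time. The event $E$ is determined by $\sigma$ and the stopped transcript.

The two laws differ only in the rewards of successful episodes. Each such reward contributes $\mathrm{kl}(\frac12+\delta\,\|\,\frac12)\le4\delta^2$ to the relative entropy. By the chain rule, the stopped laws have relative entropy at most $16\delta^2\alpha N$.

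Data processing and the inequality $\mathrm{kl}(a\|b)\ge a\ln(1/b)-\ln2$ now give

$$16\delta^2\alpha N\ge\tfrac12\ln(4^r/2)-\ln2\ge r/3.$$

So $n\ge r/(96\alpha\delta^2)$. As $\delta\le1/25$, this exceeds $\lceil4r/\alpha\rceil$, which forces $n=\lceil8\bar n\rceil$. Substituting $r/\alpha=Kd/(4H^2)$ completes the proof. ∎

## Appendix C. Results of Curriculum Learning for BCP

The $q$-threshold policy reaches position $i$ with probability $\prod_{j=q+1}^{i-1}(1-P_j)$.

**Part 1.** The classical optimal threshold satisfies $\sum_{j=p+1}^{H-1}1/j\le1$. Hence $p\ge H/e-1\ge H/4$, and $\pi^\star$ visits $(i,1)$ with probability at least $1/(4i)$.

Given this state, number $i$ is the overall maximum with probability $i/H$. Under the uniform policy $\pi_0$, the advantage of accepting is $1/2$ in that case and at most $0$ otherwise. The advantage of rejecting is its negative.

For either action, the conditional variance of the advantage is thus at least $\frac14\cdot\frac iH(1-\frac iH)$. No function of $(s,a)$ has a smaller squared error, so

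$$\epsilon_{\rm bias}\ge\frac1{16H}\sum_{i=1}^H\Big(1-\frac iH\Big)=\frac{H-1}{32H}.$$

**Part 2.** Every nonterminal state is at most $K$ times as likely under $\pi^\star$ as under the sampler. By (2), $\bar\kappa\le K$.

At position $i$, the Q-function depends on the instance only through $x_i,\dots,x_H$. Given $(s,a)$, these variables have the same law under every policy. The averaged Q-function $\bar Q$ is therefore the same under $\mu_t$ and $\mu^\star$.

Put $g_s=\bar Q(s,\text{accept})-\bar Q(s,\text{reject})\in[-1,1]$. The averaged advantage is then $g^\top\psi_{\theta_t}$, and Lemma 11 gives $\epsilon_{\rm obs}=0$. Apply Theorem 3 with $d=2H$ and $D=3/2$. For $P_j=1/j$, the product defining $K$ telescopes.

**Part 3.** Let $I$ be the largest nonterminal position ever returned by the sampling routine, or $0$ if there is none. One call returns a position at least $i$ with probability at most $2^{1-i}$. Batch sizes are drawn independently of the data, so

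$$\mathbb EI\le\sum_{i\ge1}\min\{1,\bar n2^{1-i}\}\le\log_2\bar n+3.$$

Minimum-norm regression leaves all coordinates beyond position $I$ at zero. Every iterate therefore tosses a fair coin at those positions. It wins at a position $i\le I$ with probability at most $1/H$, and at a position $i>I$ with probability at most $2^{I-i}/H$. Hence $\max_tV^t\le(I+1)/H$. ∎

## Appendix D. Technical Details and Lemmas

We use two identities from Zhou et al. (Appendix D). The performance difference lemma states that $V^\star-V^{\pi_\theta}=H\,\mathbb E_{\mu^\star}A^\theta$. The policy gradient theorem states that $\nabla_\theta V^{\pi_\theta}=H\,\mathbb E_{\mu^{\pi_\theta}}[A^\theta\psi_\theta]$.

**Proof of Proposition 2.** Conditional Jensen gives $\epsilon_{\rm obs}\le\epsilon_{\rm bias}$, and (2) gives $\kappa\le4\bar\kappa$.

Let $\tilde\mu$ be the fixed sampling distribution. By (2),

$$H\,\mathbb E_{\tilde\mu}o_x^2\le\tfrac{|\mathcal A|}2\|x\|_{\Sigma_t}^2.\tag{5}$$

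With two actions, $(x^\top\psi_0)^2=o_x^2$. Thus $\|x\|_\star^2\le\kappa(0)H\,\mathbb E_{\tilde\mu}o_x^2$, and (5) gives $\bar\kappa_t\le\kappa(0)$.

In general, put $f(a)=x^\top\phi(s,a)$. Take $\theta=\pm cx$ and let $c\to\infty$. Then $x^\top\psi_\theta(s,a)$ tends to $f(a)-\max f$ or to $f(a)-\min f$, respectively. The squares of these two limits sum to a number in $[2o_x^2,4o_x^2]$.

Adding the two limits of the inequality defining $\kappa(\theta)$ gives

$$2\|x\|_\star^2\le4\sup_\theta\kappa(\theta)\,H\,\mathbb E_{\tilde\mu}o_x^2.$$

Now apply (5). ∎

The next lemma is standard. The stability argument for (b) follows Gonen and Shalev-Shwartz (2018).

**Lemma 8 (Regression).**

(a) For all $g\in\mathcal G$, we have $\|g-g_t^\star\|_{\Sigma_t}^2\le L_t(g)-L_t(g_t^\star)$.

(b) We have $\mathbb E_t[L_t(\hat g_k)-L_t(g_t^\star)]\le16HD^2d/k$.

(c) If $\mathcal G$ is the ball of radius $G$, this expectation is also at most $16HD^2/\sqrt k$.

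*Proof.* For (a), expand the quadratic at $g_t^\star$ and use first-order optimality.

For (b), note that $L_t(g)/H$ differs by a constant from $\mathbb E_t(\hat A-g^\top\psi_{\theta_t})^2$. Residuals are bounded by $2D$, so the loss is $4D$-Lipschitz in the prediction.

Take $k+1$ samples, with regressors $x_i$ and losses $f_i$, and put $X=\sum_ix_ix_i^\top$. Let $\bar g$ be the fit on all samples and $\bar g_i$ the fit without sample $i$. Put $b_i=f_i(\bar g_i)-f_i(\bar g)$. The empirical version of (a) and the optimality of $\bar g_i$ give

$$\|\bar g_i-\bar g\|_X^2\le\sum_j\big(f_j(\bar g_i)-f_j(\bar g)\big)\le b_i\le4D\|x_i\|_{X^\dagger}\|\bar g_i-\bar g\|_X.$$

The last step uses that $x_i$ lies in the range of $X$. Hence $\sum_ib_i\le16D^2\sum_i\|x_i\|_{X^\dagger}^2\le16D^2d$, and so

$$\sum_if_i(\bar g_i)\le\sum_if_i(g_t^\star)+16D^2d.$$

Sample $i$ is independent of $\bar g_i$, which has the law of $\hat g_k$. Taking expectations proves (b).

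For (c), the linear class has Rademacher complexity at most $2BG/\sqrt k$. Symmetrization and contraction bound the excess risk by $H\cdot2\cdot4D\cdot2BG/\sqrt k$, and $BG\le D$. ∎

**Lemma 9 (Multilevel update).** In Algorithm 1,

$$\|\mathbb E_tg_t-g_t^\star\|_{\Sigma_t}^2\le\epsilon_{\rm stat}(n),\qquad\mathbb E_t\|g_t\|_{\Sigma_t}^2\le10(J+1)\Lambda.$$

*Proof.* Averaging over the level $j$ produces a telescoping sum, so $\mathbb E_tg_t=\mathbb E_t\hat g_n$. Jensen's inequality and Lemma 8(a) give the first bound.

For the second, write $g_t=g_t^\star+(\hat g_1-g_t^\star)+(g_t-\hat g_1)$. By Lemma 8(a),

$$\|g_t^\star\|_{\Sigma_t}^2\le L_t(0)\le HR^2\le\Lambda,\qquad\mathbb E_t\|\hat g_1-g_t^\star\|_{\Sigma_t}^2\le\Lambda,$$

$$\mathbb E_t\|g_t-\hat g_1\|_{\Sigma_t}^2\le\sum_{j=1}^J2^j\big(2\epsilon_{\rm stat}(2^j)+2\epsilon_{\rm stat}(2^{j-1})\big)\le6J\Lambda.$$

Minkowski's inequality gives the bound $(2+\sqrt{6J})^2\Lambda\le10(J+1)\Lambda$. ∎

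**Lemma 10 (Gap and Lyapunov drift).** For all $v\in\mathbb R^d$,

$$H\,\mathbb E_{\mu^\star}A^{\theta_t}\le u_t^\top g_t^\star+\sqrt{H\beta_t},$$

$$|u_t^\top v|\le\sqrt{H\kappa_t}\,\|v\|_{\Sigma_t}\le2\sqrt{H\bar\kappa_t}\,\|v\|_{\Sigma_t},$$

$$\Phi(\theta_t+v)\le\Phi_t-u_t^\top v+\tfrac12\|v\|_\star^2.$$

*Proof.* For the first line, condition on $(s,a)$ and then apply Cauchy–Schwarz. The second line follows from Cauchy–Schwarz, Definition 1 and (2).

For the third line, use the identity

$$\ln\frac{\pi_{\theta_t}(a|s)}{\pi_{\theta_t+v}(a|s)}=-v^\top\psi_{\theta_t}(s,a)+\ln\mathbb E_{a'\sim\pi_{\theta_t}(\cdot|s)}e^{v^\top\psi_{\theta_t}(s,a')}.$$

The exponent has mean zero and lies in an interval of length $2o_v(s)$. By Hoeffding's lemma, the last term is at most $o_v(s)^2/2$, however large $v$ is. Apply $H\,\mathbb E_{\mu^\star}$ to both sides. ∎

**Lemma 11 (Realizability on average).** Suppose $\bar\kappa_t<\infty$. Suppose also that some $g\in\mathcal G$ satisfies $\mathbb E[A^{\theta_t}\mid s,a]=g^\top\psi_{\theta_t}(s,a)$ under both $\mu_t$ and $\mu^\star$. Then $\beta_t=0$.

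*Proof.* The hypothesis under $\mu_t$ gives $L_t(g')=L_t(g)+\|g'-g\|_{\Sigma_t}^2$ for every $g'$. Hence $\|g_t^\star-g\|_{\Sigma_t}=0$. The hypothesis under $\mu^\star$ and (2) then give $\beta_t\le4\|g_t^\star-g\|_\star^2=0$. ∎
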